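\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\sloppy

\title{Rounding the \textsc{RegularGcc} Matrix Constraint:\\
a Dichotomy and a Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A \textsc{RegularGcc} constraint asks for an $R\times C$ matrix whose rows are
accepted by an automaton and whose columns meet cardinality bounds. We fix the
automaton, allow arbitrary domains, keep the row constraints hard, and ask how
closely the column bounds can be met when all linear double counting conditions
hold. We give a decidable dichotomy that covers every automaton. For
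\emph{rigid} automata the violation can be $\Omega(\sqrt R)$ with $C=O(R^2)$,
and it is NP-hard to tell such instances from solvable ones. For
\emph{flexible} automata, a randomized polynomial time algorithm achieves
violation $R^{1/2-\epsilon}$, up to factors polylogarithmic in $RC$, where
$\epsilon>0$ depends on the automaton. The flexible side contains an infinite
hierarchy. Each of $1/3, 3/7, 7/15,\ldots$ is the exact exponent of the
violation for some automaton (with polynomially many columns), and for that
automaton no polynomial time algorithm achieves a smaller exponent on solvable
instances unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction}

A roster is a matrix with one row for each employee and one column for each
period. Work rules restrict the rows, demand restricts the columns, and
availability or earlier search decisions restrict single entries. The
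\textsc{RegularGcc} constraint captures this with an automaton on the rows and
cardinality bounds on the columns. De Haan, Narodytska and Walsh \cite{HNW}
showed that propagating it is NP-hard even for an automaton with four states.
Like Beldiceanu et al.\ \cite{BCFP}, they therefore use necessary conditions
obtained by double counting. These conditions are not sufficient, but they
refute benchmark instances very effectively. This raises two questions. How far
from sufficient is double counting? Can any efficient method do better?

We measure the distance from sufficiency by the amount by which a column bound
must be violated. Taken together, the linear double counting conditions are
equivalent to the linear relaxation of the usual flow model \cite{CGQR}.
Rounding the $R$ rows independently \cite{RT} violates the bounds of the $C$
columns by $O(\sqrt{R\log 2C})$, whatever the automaton. We determine exactly
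which automata allow a polynomial improvement. Every automaton is either
\emph{rigid} or \emph{flexible}, and one can decide which
(Section~\ref{sec:def}). For a fixed rigid automaton, it is NP-hard to
distinguish solvable instances from those that need violation
$\Omega(\sqrt R)$ (Section~\ref{sec:hard}). For a fixed flexible automaton,
double counting is sufficient up to a violation of $\Ot(R^{\alpha_h})$ for some
$h$, where
\[
\alpha_h=\frac{2^h-1}{2^{h+1}-1}<\frac12
\]
and $\Ot$ hides factors polylogarithmic in $RC$ (Section~\ref{sec:easy}).
Finally, for each $h\geq1$ the exponent $\alpha_h$ is optimal for some
automaton. This holds for double counting and, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, for all polynomial time methods
(Section~\ref{sec:tight}). The lower bounds use domains that differ from row to
row, as do the NP-hardness proofs in \cite{HNW}.

We know of no earlier classification of this kind. Nilsson and Ozay \cite{NO}
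bound rounding errors for identical agents under counting constraints.
Colcombet et al.\ \cite{CFO} and Gimbert et al.\ \cite{GMT} study many tokens
moving through an automaton, the latter by semigroup factorizations, but they
ask how many tokens can be routed. Our proofs combine Simon's factorization
forests \cite{Simon} with tools from discrepancy theory, which we credit where
they are used.

\section{Rigid and flexible automata}\label{sec:def}

Fix a complete DFA $\A$ with states $Q$, alphabet $V$, initial state $q_0$,
accepting states $F$ and language $L$. We write $q\cdot w$ for the state reached
from $q$ on the word $w$. All hidden constants, including the exponents hidden
by $\Ot$, may depend on $\A$.

We identify a word $w$ of length $n$ with the $0/1$ vector indexed by
$[n]\times V$ that has ones at the pairs $(j,w_j)$. A \emph{pattern} is a
sequence of nonempty subsets of $V$, identified with the set of words it allows.
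For words $u,v$ of equal length, $u\vee v$ is the pattern with domains
$\{u_j,v_j\}$.

An \emph{instance} consists of patterns $D_1,\ldots,D_R$ of length $C$, each
meeting $L$, and integer vectors $lo\leq hi$ indexed by $[C]\times V$. A
\emph{filling} is a choice of words $w_r\in L\cap D_r$. Its \emph{violation} is
the least $k\geq0$ with $lo-k\leq\sum_r w_r\leq hi+k$ in every coordinate. A
\emph{solution} is a filling with violation $0$.

For any real weight vector $c$, we can total the weight of a solution by rows or
by columns. This gives the \emph{linear double counting condition}
\[
\sum_r\ \max_{w\in L\cap D_r}\ip cw\ \geq\ \min_{lo\leq z\leq hi}\ip cz .
\]
By the separation theorem, all these conditions hold iff there is a
\emph{fractional solution}, that is, points $x_r\in\conv(L\cap D_r)$ with
$lo\leq\sum_r x_r\leq hi$. Such points can be found in polynomial time as unit
flows in the unfolded automaton. The bounds on numbers of words and stretches in
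\cite{BCFP,HNW} follow by summing inequalities that hold for single rows, so the
expected counts in a fractional solution satisfy them too.

We now define the dividing line. Let $P=(2^{|Q|^2})!$. A word of length at least
$P$ can be lengthened by exactly $P$ letters without changing the map it induces
on $Q$. Indeed, two of its first $|Q|^{|Q|}+1$ prefixes induce the same map, and
we can repeat the factor between them.

For a pattern $D$, let $[D]=\{(q,q\cdot w)\mid q\in Q,\ w\in D\}$. Concatenating
patterns composes these relations. An \emph{idempotent} is a relation $e$ with
$e\circ e=e$ that equals $[D]$ for some $D$ of positive length. An
\emph{$e$-block} is a pattern $E$ with $[E]=e$ whose length is a positive
multiple of $P$. A shortest such $D$ has length at most $2^{|Q|^2}$, so there is
an $e$-block $B$ of length exactly $P$.

The following notions are relative to an idempotent $e$. Write $p\to q$ for
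$(p,q)\in e$. This relation is transitive, and if $p\to q$ then \emph{every}
$e$-block contains a word leading from $p$ to $q$. A \emph{track} is a class of
$\{p\mid p\to p\}$ under the equivalence $p\to q\to p$. For a track $\tau$, let
$L_\tau$ be the set of words leading from some state of $\tau$ to some state of
$\tau$. It meets every $e$-block.

Write $\tau\preceq\tau'$ if $L_\tau\cap E\subseteq L_{\tau'}$ for all $e$-blocks
$E$. The tracks are \emph{equivalent} if $\tau\preceq\tau'\preceq\tau$. They are
\emph{parallel} if there is a vector $\theta$ indexed by $[P]\times V$ such that
\[
L_{\tau}\cap E=(L_{\tau'}\cap E)+(\theta,\theta,\ldots,\theta)
\qquad\text{for all $e$-blocks $E$.}
\]
Being parallel is an equivalence relation. If two parallel tracks share a word
$w$ in some $e$-block, then $w$ and $w\pm(\theta,\ldots,\theta)$ are all $0/1$
vectors. So $\theta=0$, and the tracks are equivalent.

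A \emph{context} is a pair $(x,y)$ of words, each of length at least $P$.
Contexts $(x,y)$ and $(x',y')$ are \emph{aligned} if $|x|\equiv|x'|$ and
$|y|\equiv|y'|$ modulo $P$. A track $\tau$ is \emph{usable} in $(x,y)$ if
$q_0\cdot x\to p\to q$ and $q\cdot y\in F$ for some state $q$ and some (hence
every) $p\in\tau$. It is \emph{dominant} in $(x,y)$ if it is usable and every
usable $\tau'\succeq\tau$ is equivalent to it.

\begin{definition}
$\A$ is \emph{flexible} if, for every idempotent and any two aligned contexts
(possibly equal), every dominant track of the first is parallel to every
dominant track of the second. Otherwise $\A$ is \emph{rigid}.
\end{definition}

Informally, what a flexible automaton remembers from far away can shift its
largest sets of long-run behaviours only by a periodic vector.

Flexibility is decidable. A context matters only through the maps induced by its
two words and their lengths modulo $P$, and the combinations that occur can be
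computed. The entries of $\theta$ lie in $\{-1,0,1\}$. For given $\tau,\tau'$
and $\theta$, the conditions above are inclusions between regular languages
whose letters are pairs of a domain and a value.

\begin{example}\label{ex:rigid}
The four-state automaton of \cite{HNW} accepts $\{0,1\}^*\cup\{0,-1\}^*$. Take
$e=[V^P]$ and the contexts $(1^P,0^P)$ and $((-1)^P,0^P)$. Each has one usable
track, with languages $\{0,1\}^*$ and $\{0,-1\}^*$ respectively. These tracks
share $0^P$ but are not equivalent. So the automaton is rigid.
\end{example}

\section{Inapproximable cases}\label{sec:hard}

For a rigid automaton, independent rounding is optimal up to a logarithmic
factor.

\begin{theorem}\label{thm:hard}
Let $\A$ be rigid. There is $c_\A>0$ such that it is \textsc{NP}-hard to
distinguish instances that have a solution from instances in which every filling
has violation at least $c_\A\sqrt R$. This holds even for instances with a
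fractional solution and $C=O(R^2)$.

Moreover, for infinitely many $R$ there are instances with a fractional solution
in which every filling has violation $\Omega(\sqrt R)$ and $C=O(R^2)$. If $C$ is
unrestricted, the violation can be made $\Omega(R)$.
\end{theorem}

The proof uses two gadgets. The first forces half of the rows onto each of two
non-parallel tracks. The second measures how a given set of rows is divided
between them. For the first we cannot use an arbitrary pair of tracks, because a
mixture of other tracks might produce the same column counts. We find a suitable
pair on an edge of a polyhedron.

Take an idempotent $e$ and two contexts that witness rigidity. By lengthening
words, we may assume that both contexts lie in $V^a\times V^b$. An
\emph{option} is a triple $o=(x,y,\tau)$ with $(x,y)\in V^a\times V^b$ and
$\tau$ usable in $(x,y)$. It is dominant if $\tau$ is. Let
\[
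\mu_\tau(D,c)=\max\{\ip cw\mid w\in L_\tau\cap D\}.
\]
For each pair of tracks with $\tau\not\preceq\tau'$, choose an $e$-block $E$ and
a word $z\in(L_\tau\cap E)\setminus L_{\tau'}$. List these \emph{probes} as
$(E_1,z_1),\ldots,(E_d,z_d)$. The \emph{score} of an option is the vector
\[
\sigma(x,y,\tau)=\bigl(x,\ y,\ \mu_\tau(E_1,z_1),\ldots,\mu_\tau(E_d,z_d)\bigr).
\]

\begin{lemma}\label{lem:force}
There are options $o_+,o_-$ with non-parallel tracks $\tau_+,\tau_-$, and a
strictly positive vector $\omega$, such that:
\begin{enumerate}
\item $\sigma(o_+)-\sigma(o_-)$ has both a positive and a negative entry;
\item an option $o$ maximizes $\ip\omega{\sigma(o)}$ iff
$\sigma(o)\in\{\sigma(o_+),\sigma(o_-)\}$;
\item if $\sigma(o)=\sigma(o_\pm)$, then the track of $o$ is equivalent to
$\tau_\pm$.
\end{enumerate}
\end{lemma}
\myproof
Let $\mathcal P$ be the pointed polyhedron of all vectors that are
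coordinatewise at most some convex combination of scores.

Let $o=(x,y,\tau)$ be dominant, and suppose that $\sigma(o)$ is at most a convex
combination in which $\sigma(x',y',\tau')$ has positive weight. The score of $o$
takes the largest possible value wherever $x$ or $y$ has a one. It also does so
on each probe chosen for a pair with first member $\tau$. So
$\sigma(x',y',\tau')$ takes the same values there. This gives $(x',y')=(x,y)$.
It also gives $\tau\preceq\tau'$, since otherwise the probe for $(\tau,\tau')$
would have a smaller value. By dominance $\tau'$ is equivalent to $\tau$, and
the two scores are equal. It follows that $\sigma(o)$ is a vertex of
$\mathcal P$.

Conversely, every vertex is a score and is coordinatewise maximal in
$\mathcal P$, and every score is at most the score of a dominant option. So the
vertices are exactly the scores of dominant options, and each vertex determines
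a track up to equivalence.

The vertices and bounded edges of a pointed polyhedron form a connected graph.
Some two vertices have non-parallel tracks, so some two adjacent vertices do.
Let these be $\sigma(o_+)$ and $\sigma(o_-)$. Item 1 holds because both are
maximal, and item 3 was shown above. Let $\omega$ be a linear functional that is
maximized over $\mathcal P$ exactly on their edge. It is strictly positive
because the edge is bounded. A score that maximizes $\omega$ is at most some
vertex, so by positivity it equals that vertex. This gives item 2.
\myqed

\begin{lemma}\label{lem:test}
There are patterns $D^0,D^1$ of equal length, each contained in an $e$-block and
each meeting both $L_{\tau_+}$ and $L_{\tau_-}$, and a vector $c$, such that the
numbers $\delta_i=\mu_{\tau_+}(D^i,c)-\mu_{\tau_-}(D^i,c)$ satisfy
$\delta_0\neq\delta_1$.
\end{lemma}
\myproof
For $n\geq1$, take $u\in L_{\tau_+}\cap B^n$ and $v\in L_{\tau_-}\cap B^n$ at
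minimum Hamming distance. Put $D^0=u\vee v$ and $\theta_n=u-v$. Any other word
of $D^0$ is closer to $v$ than $u$ is, so $L_{\tau_+}\cap D^0=\{u\}$. Similarly
$L_{\tau_-}\cap D^0=\{v\}$. Hence $\delta_0=\ip c{\theta_n}$.

Suppose that the lemma fails. Then
$\mu_{\tau_+}(E,c)=\mu_{\tau_-}(E,c)+\ip c{\theta_n}$ for all $c$ and all
$e$-blocks $E$ of length $nP$. So the convex hulls of $L_{\tau_+}\cap E$ and
$L_{\tau_-}\cap E$ differ by the translation $\theta_n$. Comparing their
vertices gives $L_{\tau_+}\cap E=(L_{\tau_-}\cap E)+\theta_n$.

For any track $\tau$, the projection of $L_\tau\cap B^n$ to any one copy of $B$
is $L_\tau\cap B$. Indeed, a run from $\tau$ to $\tau$ is in $\tau$ at every
block boundary, and a run over one copy can be extended by loops on both sides.
Hence $\theta_n=(\theta_1,\ldots,\theta_1)$, and $\tau_+$ and $\tau_-$ are
parallel. This is a contradiction.
\myqed

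\medskip
\noindent{\bf Proof of Theorem~\ref{thm:hard}:\ \ }
Reduction from discrepancy minimization. The discrepancy of sets
$S_1,\ldots,S_m\subseteq[N]$ is the minimum of $\max_i|\chi(S_i)|$ over
$\chi\in\{\pm1\}^N$, where $\chi(S)=\sum_{r\in S}\chi_r$. Charikar, Newman and
Nikolov \cite{CNN} proved that, with $m=O(N)$, it is NP-hard to distinguish
discrepancy $0$ from discrepancy $\Omega(\sqrt N)$.

We use $R=2N$ rows. Let $\mathcal S$ consist of the sets $S_i$ and their
complements in $[R]$. A \emph{round} $Z_r$ for row $r$ is a sequence of
\emph{slots}, each followed by a copy of $B$ called a \emph{connector}. The
first slots are $E_1,\ldots,E_d$. Then there is one slot for each
$S\in\mathcal S$, which is $D^1$ if $r\in S$ and $D^0$ otherwise. Row $r$ has
the pattern
\[
V^a\ B\ Z_r^{\,|Q|R+1}\ V^b .
\]
Thus $C=O(Rm)$.

For each sign we define a word $w_r^\pm\in L$ in this pattern. It begins and
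ends with the context of $o_\pm$. In a slot with pattern $E_i$ or $D^i$, it has
a fixed word attaining $\mu_{\tau_\pm}(E_i,z_i)$ or $\mu_{\tau_\pm}(D^i,c)$,
respectively. The connectors, including the initial $B$, can be filled in
because $\tau_\pm$ is a usable track. We leave the connector columns
unconstrained. In all other columns, the bounds are the floor and the ceiling of
$\frac12\sum_r(w_r^++w_r^-)$. So there is always a fractional solution.

We show that discrepancy $0$ gives a solution, and that a filling with violation
$k$ gives discrepancy $O(k+1)$.

$(\Rightarrow)$ Extend a colouring of discrepancy $0$ by $\chi_{N+r}=-\chi_r$.
Then $[R]$ and all sets in $\mathcal S$ are evenly split. Giving row $r$ the
word $w_r^{\chi_r}$ meets all bounds.

$(\Leftarrow)$ Take a filling with violation $k$. In each row, every slot and
every connector takes $\A$ from some state $p$ to a state $p'$ with $p\to p'$.
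Call this step \emph{irreversible} if $p'\not\to p$. By transitivity, the
irreversible steps of a row start from distinct states, so there are at most
$|Q|$ of them. Hence there is a round in which no row makes an irreversible
step. In this round, row $r$ is in one track at all slot boundaries. This track
and the first $a$ and last $b$ letters of the row form an option $o_r$. Let
$\chi_r=\pm1$ if $\sigma(o_r)=\sigma(o_\pm)$, and let $\chi_r=0$ otherwise.

The bounds on the context columns, and on the probe columns of this round, give
\begin{equation}\label{eq:score}
\sum_r\sigma(o_r)\ \geq\ \tfrac R2\bigl(\sigma(o_+)+\sigma(o_-)\bigr)-O(k+1)
\end{equation}
in every coordinate. Apply $\omega$ to both sides. There are only finitely many
options, so by item 2 of Lemma~\ref{lem:force} only $O(k+1)$ rows have
$\chi_r=0$. Then (\ref{eq:score}) gives
$\chi([R])\,(\sigma(o_+)-\sigma(o_-))\geq-O(k+1)$, and item 1 gives
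$|\chi([R])|=O(k+1)$.

Now consider the slot of $S\in\mathcal S$ in this round. Let $W$ be the
$c$-weight of $\frac12\sum_r(w_r^++w_r^-)$ on this slot. By the column bounds,
the filling has $c$-weight at least $W-O(k+1)$ there. By item 3, it has
$c$-weight at most
\[
W+\tfrac12\delta_1\chi(S)+\tfrac12\delta_0\chi([R]\setminus S)+O(k+1).
\]
Therefore $(\delta_1-\delta_0)\chi(S)\geq-O(k+1)$. The same holds for the
complement of $S$, so $|\chi(S)|=O(k+1)$. Replacing the zeros of $\chi$ by ones
gives a colouring of discrepancy $O(k+1)$.

This proves the hardness claim. For the other claims, apply the construction to
the Hadamard set systems, which have $N$ sets and discrepancy $\Omega(\sqrt N)$
\cite{Mat}, and to the system of all subsets of $[N]$, which has discrepancy at
least $N/2$.
\myqed

\medskip
By Example~\ref{ex:rigid}, this strengthens the hardness of the four-state
automaton of \cite{HNW} from exact solvability to violation
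$\Omega(\sqrt R)$.

\section{Approximable cases}\label{sec:easy}

We now show that rigidity is the only obstacle to beating the square root. We
first turn flexibility into a way of exchanging parts of two words. We then use
such exchanges to round fractional solutions.

A vector is \emph{periodic} on an interval $I$ of columns if it agrees at
columns $j$ and $j+P$ whenever both lie in $I$. We write $u[I]$ for the
restriction of $u$ to $I$.

\begin{definition}
An \emph{exchange tree} for words $u,v\in L$ of length $C$ is a rooted tree of
intervals with root $[C]$, in which the children of each inner node partition
it. On each leaf, $u-v$ is periodic. Each inner node is either a \emph{binary
node}, with two children, or an \emph{exchange node}.

An exchange node, with children $I_1,\ldots,I_m$ from left to right, carries a
vector $\theta$ that is periodic on it and has entries in $[-1,1]$. We require
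the following whenever $1<i$, $i+2\leq j<m$, and $w\in L$ has length $C$ and
equals $u$ on $J=I_i\cup\cdots\cup I_j$. Some $w'\in L$ equals $w$ outside $J$,
lies in $u\vee v$ on $J$, and equals $v+\theta$ on
$I_{i+1}\cup\cdots\cup I_{j-1}$. We require the same with $u$ and $v$ swapped
and $-\theta$ in place of $\theta$.

We say that $L$ has \emph{depth at most $h$} if, for any $u,v\in L$ of equal
length, one can compute in polynomial time an exchange tree of height $O(1)$
with at most $h$ exchange nodes on each path from the root to a leaf.
\end{definition}

The word $w'$ can always be found by a path search in the unfolded automaton.

\begin{lemma}\label{lem:depth}
If $\A$ is flexible, then $L$ has depth at most $h$ for some $h$.
\end{lemma}
\myproof
Simon's theorem \cite{Simon} says the following. For every morphism from
nonempty words to a finite semigroup, every word has a factorization tree of
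bounded height such that the leaves are letters, and the children of each node
with more than two children all have the same idempotent image. Such a tree can
be found in polynomial time by dynamic programming over intervals.

View $(u,v)$ as a word over $V\times V$. Use the morphism that records the maps
induced by $u$ and by $v$, the relation $[u\vee v]$, and the length modulo $P$.
We show that a node with children $I_1,\ldots,I_m$, $m>2$, is an exchange node.
For $m<5$ there is nothing to prove. The patterns $(u\vee v)[I_n]$ are
$e$-blocks for a single idempotent $e$. All words $u[I_n]$ induce the same
idempotent map, and so do all words $v[I_n]$.

Take $(w,i,j)$ as in the definition, and let
$J'=I_{i+1}\cup\cdots\cup I_{j-1}$. Let $x$ and $y$ be the parts of $w$ before
and after $J$. Since $1<i$ and $j<m$, they form a context. All contexts that
arise in this way at this node, for $u$ or for $v$, are aligned. The state
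$p=q_0\cdot x\,u[I_i]$ is fixed by every word $u[I_n]$, and $p\cdot y\in F$. So
$p$ lies in a usable track. Choose a dominant track $\tau$ above this one in the
preorder $\preceq$, and call it the $u$-track of $(w,i,j)$. Then $L_\tau$
contains $u[I_1]$ and $u[J']$. Define $v$-tracks in the same way.

By flexibility, all these tracks are parallel. All $u$-tracks share the word
$u[I_1]$, so they are equivalent. The same holds for $v$-tracks. Hence a single
vector translates every $v$-track to every $u$-track. Let $\theta$ be its
periodic extension to the node.

Let $\tau$ be the $u$-track of $(w,i,j)$, and $\tau'$ the $v$-track of
$(v,i,j)$. Since $v[J']\in L_{\tau'}$, the vector $(v+\theta)[J']$ is a word in
$(u\vee v)[J']$ that leads from some $p_1\in\tau$ to some $p_2\in\tau$. As
$\tau$ is usable, $q_0\cdot x\to p_1$ and $p_2\to q$ for some $q$ with
$q\cdot y\in F$. The $e$-blocks on $I_i$ and $I_j$ contain words for these two
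steps. This gives $w'$. The case with $u$ and $v$ swapped is symmetric.
\myqed

\medskip
An exchange is not free, since we do not control the letters on $I_i$ and $I_j$.
We can therefore afford only a few short exchanges, and we must choose them so
that they cancel the errors of the other rows.

We use some standard facts. A random vector $X$ is \emph{$s$-subgaussian} if
$\mathbb E\exp\ip cX\leq\exp(s^2\|c\|_2^2/2)$ for all $c$. In that case
$\Pr[|\ip cX|>xs\|c\|_2]\leq2e^{-x^2/2}$. A linear map multiplies $s$ by at most
its operator norm. By H\"older's inequality, parameters at most add when vectors
are added, even if the vectors are dependent. Given vectors $v_i$ with
$\|v_i\|_2\leq1$, the Gram--Schmidt walk \cite[Theorem 1.3]{BDGL} samples, in
polynomial time, signs $\eta_i$ for which $\sum_i\eta_iv_i$ is
$\sqrt{40}$-subgaussian.

\begin{lemma}\label{lem:pairs}
Let $L$ have depth at most $h$, and let $u_r,v_r\in L$, $r\in[N]$, have length
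$C$. In expected polynomial time one can find $w_r\in L\cap(u_r\vee v_r)$ with
\[
\Bigl\|\sum_r\Bigl(w_r-\frac{u_r+v_r}2\Bigr)\Bigr\|_\infty
=O\bigl(N^{\alpha_h}\ell^{\,O(1)}\bigr),\qquad\text{where }\ell=\log_2(2NC).
\]
\end{lemma}
\myproof
We refer to the pairs as rows, and put $g_r=u_r-v_r$. Let
$t=\max\{2,\lceil N^{1/(2^{h+1}-1)}\rceil\}$ and
\begin{equation}\label{eq:param}
T_\lambda=t^{2^\lambda},\qquad
M_\lambda=T_1\cdots T_\lambda=t^{2^{\lambda+1}-2},\qquad M_0=1 .
\end{equation}
Put $\kappa=\sqrt{M_h}$. Then $\sqrt{M_\lambda}=T_\lambda/t$,
$N\leq t\kappa^2$ and $\kappa=O(N^{\alpha_h})$. We show that every source of
error is $\Ot(\kappa)$, where $\Ot$ now hides powers of $\ell$. ``With high
probability'' means with probability at least $1-(2NC)^{-c}$, for a constant $c$
as large as we wish.

\smallskip\noindent\emph{Step 1: pieces.}
Compute an exchange tree for each row. The \emph{level} of a node is the largest
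number of exchange nodes on a path from it to a leaf, counting the node itself.
In each exchange node of level $\lambda$, with $m$ children, choose an offset
$o\in\{0,\ldots,T_\lambda-1\}$ uniformly and independently. Starting at child
$2+o$, form as many consecutive runs of $T_\lambda$ children as fit before child
$m$. At most $2T_\lambda$ children are left over. Each run is a \emph{piece} of
level $\lambda$. Its \emph{span} is the union of its children, and its
\emph{ends} are its first and last child. A piece is \emph{below} a piece $\pi$
if its node lies in the subtree of one of the children that form $\pi$. In one
row, pieces of equal level have disjoint spans.

In a given row, a given column lies in an end of level $\lambda$ with
probability at most $2/T_\lambda$. By Chernoff's bound, with high probability
\begin{equation}\label{eq:ends}
\text{each column lies in $O(N/T_\lambda+\ell)$ ends of each level $\lambda$.}
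\end{equation}
Fix such offsets.

We define, from the leaves up, a vector $s(\nu)$ supported on each node $\nu$ of
row $r$, and a vector $a_\pi$ supported on the span of each piece $\pi$. At a
leaf, $s(\nu)=g_r[\nu]$. At an inner node, let $s'$ be the sum of $s$ over the
children. At a binary node, $s(\nu)=s'$. At an exchange node, $s(\nu)$ equals
$\theta$ on the pieces of $\nu$ and $s'$ elsewhere, and each piece $\pi$ of
$\nu$ has $a_\pi=s'-\theta$ on its span. Let $s_r$ be the vector at the root.

By induction, $g_r[\nu]$ is $s(\nu)$ plus the vectors $a_\pi$ of all pieces in
the subtree of $\nu$. Hence
\begin{equation}\label{eq:decomp}
g_r=s_r+\sum_{\pi\text{ in row }r}a_\pi,\qquad
b_\pi:=(g_r-\theta)[\operatorname{span}\pi]
=a_\pi+\sum_{\pi'\text{ below }\pi}a_{\pi'} .
\end{equation}

Say that a vector has \emph{complexity} $M$ if it vanishes outside $M$ disjoint
intervals and is periodic on each of them. At an exchange node of level
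$\lambda$, the vector $s(\nu)$ consists of one periodic interval and the vectors
of at most $2T_\lambda$ children of smaller level. The height is bounded, so by
induction $s(\nu)$ and $a_\pi$ have complexity $O(M_\lambda)$ at level
$\lambda$. In particular $s_r$ has complexity $O(M_h)$. All entries lie in
$[-2,2]$.

\smallskip\noindent\emph{Step 2: coordinates and groups.}
We use the usual dyadic decomposition. Let $\Psi$ be the matrix with one column
for each dyadic interval, residue modulo $P$ and value. That column is the
indicator vector of the corresponding subset of $[C]\times V$. Each row of
$\Psi$ has norm $O(\sqrt\ell)$. Every interval is a disjoint union of $O(\ell)$
dyadic intervals. So we can write $a_\pi=\Psi\hat a_\pi$ and $s_r=\Psi\hat s_r$,
where $\|\hat a_\pi\|_2=O(\sqrt{M_\lambda\ell})$ at level $\lambda$ and
$\|\hat s_r\|_2=O(\kappa\sqrt\ell)$.

The \emph{centre} of an interval is its unique element divisible by the highest
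power of $2$. A \emph{group} consists of all pieces that have a given level and
whose spans have a given centre. A group has at most one piece from each row. If
an interval contains column $j$ and its centre is an odd multiple of $2^i$, then
the centre is at distance less than $2^i$ from $j$. Hence
\begin{equation}\label{eq:groups}
\text{the pieces whose spans contain a given column lie in $O(\ell)$ groups.}
\end{equation}

\smallskip\noindent\emph{Step 3: the roots and the top level.}
Scale the vectors $\hat s_r$ by a common factor to norm at most $1/2$. As in
\cite{HSSZ}, append to each a private coordinate equal to $1/2$. The
Gram--Schmidt walk then gives signs $\eps_r$ such that $\eps$ is
$O(1)$-subgaussian and $\sum_r\eps_r\hat s_r$ is
$O(\kappa\sqrt\ell)$-subgaussian. Do the same with the vectors $\hat a_\pi$ in
each group of level $h$, to get signs $\eta_\pi$. Applying $\Psi$ and using
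(\ref{eq:groups}), we have with high probability
\begin{equation}\label{eq:top}
\Bigl\|\sum_r\eps_rs_r\Bigr\|_\infty=\Ot(\kappa),\qquad
\Bigl\|\sum_{\pi\text{ of level }h}\eta_\pi a_\pi\Bigr\|_\infty=\Ot(\kappa).
\end{equation}
Let $w_r^0$ be $u_r$ if $\eps_r=1$, and $v_r$ otherwise. It differs from
$(u_r+v_r)/2$ by $\eps_rg_r/2$. If $h=0$, then $g_r=s_r$ and these words
suffice. So assume that $h\geq1$.

For a piece $\pi$ in row $r$, write $\eps_\pi=\eps_r$. To \emph{flip} $\pi$ in a
word that equals $w_r^0$ on its span, apply the exchange property to that span.
This adds $-\eps_\pi b_\pi$, plus an \emph{end error} that is supported on the
ends of $\pi$ and has entries in $[-3,3]$. Any set of pieces of one level can be
flipped, one after another.

We will flip each piece $\pi$ with some probability $p_\pi$, using only one
level in each row. Put
\[
y_\pi=\eps_\pi p_\pi,\qquad
z_\pi=\frac{\eps_\pi}2-\sum_{\pi'\,:\ \pi\text{ below }\pi'}y_{\pi'} .
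\]
By (\ref{eq:decomp}), the expectation over the flips of
$\sum_r(w_r-(u_r+v_r)/2)$ is
\begin{equation}\label{eq:mean}
\frac12\sum_r\eps_rs_r+\sum_\pi(z_\pi-y_\pi)a_\pi+\mathbb E[\text{end errors}].
\end{equation}

Let $\beta=(h-1)/(ht)$. At level $h$, set $p_\pi=1-\beta$ if
$\eta_\pi\neq\eps_\pi$, and $p_\pi=0$ otherwise. Then
$y_\pi=(1-\beta)(\eps_\pi-\eta_\pi)/2$ and
$z_\pi-y_\pi=((1-\beta)\eta_\pi+\beta\eps_\pi)/2$. In (\ref{eq:mean}), the terms
with $\eta_\pi$ are bounded by (\ref{eq:top}). In each coordinate, the terms
with $\beta\eps_\pi$ form a linear function of $\eps$ with $N$ coefficients of
size $O(1/t)$. So they are $O(\sqrt{N\ell}/t)=\Ot(\kappa)$ with high
probability.

\smallskip\noindent\emph{Step 4: the lower levels.}
We define $y$ at the levels $\lambda=h-1,\ldots,1$ in turn, by ridge regression.
Let $G$ be a group of level $\lambda$. The vector $z_G=(z_\pi)_{\pi\in G}$ is
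already determined. Let $A$ be the matrix with columns $\hat a_\pi$, $\pi\in G$.
For a parameter $k>0$ chosen below, put
\[
\Pi=A^{\mathsf T}A\,(A^{\mathsf T}A+k^2I)^{-1}.
\]
The singular value decomposition of $A$ and the inequality
$x/(x^2+k^2)\leq1/(2k)$ give
\begin{equation}\label{eq:ridge}
\|\Pi\|\leq1,\qquad\|A(I-\Pi)\|\leq\frac k2,\qquad
\|\Pi_\pi\|_2\leq\frac{\|\hat a_\pi\|_2}{2k}.
\end{equation}
Here $\Pi_\pi=(A^{\mathsf T}A+k^2I)^{-1}A^{\mathsf T}\hat a_\pi$ is column $\pi$
of the symmetric matrix $\Pi$. Set
\[
f_\lambda=\frac{\sqrt{M_\lambda}}{2h\kappa},\qquad
\zeta_G=z_G-f_\lambda\eps_G,\qquad
y_G=f_\lambda\eps_G+\Pi\zeta_G .
\]

We claim that $y_G$ and $\zeta_G$ are $O(\ell^{\,h-\lambda})$-subgaussian. The
vectors $y_{G'}$ of level $h$ are $O(1)$-subgaussian by Step 3. If a piece of
$G$ is below $\pi'$, then the span of $\pi'$ contains the centre of $G$. By
(\ref{eq:groups}), all such $\pi'$ lie in $O(\ell)$ groups $G'$ of higher level.
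Each group has at most one piece per row, so $y_{G'}$ contributes to $z_G$
through a map of norm at most $1$. As $f_\lambda\leq1$ and $\|\Pi\|\leq1$, the
claim follows by induction, with constants that do not depend on $k$.

Choose $k=\lceil c'\kappa\ell^{\,h+1}\rceil$ for a large constant $c'$. By
(\ref{eq:ridge}), with high probability every entry of $\Pi\zeta_G$ has absolute
value
\[
O\bigl(\ell^{\,h}\cdot\sqrt\ell\cdot\sqrt{M_\lambda\ell}/k\bigr)\leq f_\lambda .
\]
So $p_\pi=\eps_\pi y_\pi$ lies in $[0,2f_\lambda]$. Since $\lambda<h$, this
gives $ht\,p_\pi\leq1$. Moreover,
\[
\sum_{\pi\in G}(z_\pi-y_\pi)a_\pi=\Psi A(I-\Pi)\zeta_G .
\]
By (\ref{eq:ridge}), with high probability every coordinate of this vector is
$\Ot(k)=\Ot(\kappa)$. By (\ref{eq:groups}), the same holds for the sum over all
groups.

\smallskip\noindent\emph{Step 5: the words.}
Fix signs for which all these bounds hold. Let $w_r^1$ be obtained from $w_r^0$
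by flipping the pieces of level $h$ with $\eta_\pi\neq\eps_\pi$. Now treat the
rows independently. With probability $1-\beta$, take $w_r=w_r^1$. Otherwise pick
a level $\lambda\in\{1,\ldots,h-1\}$ uniformly, so that each is picked with
overall probability $1/(ht)$. Then start from $w_r^0$ and flip each piece of
level $\lambda$ with probability $ht\,p_\pi$. In this way every piece is flipped
with probability $p_\pi$.

By (\ref{eq:ends}), the expected end errors of level $\lambda<h$ in any
coordinate are
\[
O\bigl((N/T_\lambda+\ell)f_\lambda\bigr)=O\bigl(N/(t\kappa)+\ell\bigr)
=O(\kappa+\ell).
\]
The same bound holds at level $h$, because $T_h=t\kappa$. So every coordinate of
(\ref{eq:mean}) is $\Ot(\kappa)$. Finally, the vectors $w_r-w_r^1$ are
independent, have entries in $[-1,1]$, and are nonzero with probability at most
$1/t$. By Bernstein's inequality, with high probability $\sum_rw_r$ is within
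$O(\sqrt{N\ell/t}+\ell)=\Ot(\kappa)$ of its mean in every coordinate.

The procedure succeeds with probability at least $1/2$. Success can be checked,
so we repeat it until it succeeds.
\myqed

\begin{theorem}\label{thm:round}
Let $L$ have depth at most $h$. For every instance with a fractional solution, a
filling with violation $\Ot(R^{\alpha_h})$ can be found in expected polynomial
time.
\end{theorem}
\myproof
We use the halving method of Lov\'asz, Spencer and Vesztergombi \cite{LSV}.
Choose $n$ with $R\leq2^n<2R$. For each row, sample $2^n$ words independently
from its flow. By Hoeffding's inequality, with probability at least $1/2$ the
sum of the row averages is within $O(\sqrt{\log 2C})$ of $\sum_rx_r$ in every
coordinate. Repeat until this holds.

When each row has $2^i$ words, with $i\geq1$, pair them up within each row.
Apply Lemma~\ref{lem:pairs} to all $R2^{i-1}$ pairs. Row $r$ is left with
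$2^{i-1}$ words of $L\cap D_r$, and the sum of the row averages changes by
$\Ot\bigl((R2^{i-1})^{\alpha_h}/2^{i-1}\bigr)$. These changes form a geometric
series with sum $\Ot(R^{\alpha_h})$. At the end, each row has one word.
\myqed

\medskip
Together with Theorem~\ref{thm:hard} and Lemma~\ref{lem:depth}, this gives the
dichotomy.

\begin{corollary}\label{cor:dich}
For every DFA $\A$, the following are equivalent, and it is decidable whether
they hold.
\begin{enumerate}
\item $\A$ is flexible.
\item $L$ has depth at most $h$ for some $h$.
\item For some $\epsilon>0$, every instance with a fractional solution has a
filling with violation $\Ot(R^{1/2-\epsilon})$.
\end{enumerate}
If they hold, such a filling can be found in expected polynomial time. If they
fail, it is \textsc{NP}-hard to distinguish violation $0$ from violation
$\Omega(\sqrt R)$.
\end{corollary}

In particular, flexibility depends only on the language. The depth given by
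Lemma~\ref{lem:depth} is large, but for concrete rules it is often easy to do
better.

\begin{example}
If every word of $L$ has a bounded number of stretches, then $u-v$ is constant
on a bounded number of intervals that partition $[C]$. So $L$ has depth $0$, and
the violation is polylogarithmic.

Next, consider a \textsc{Sequence} constraint that allows at most $b$ night
shifts in any $q$ consecutive periods. It has depth at most $1$, so the
violation is $\Ot(R^{1/3})$. To see this, cut $[C]$ into children of length $q$
and take $\theta=0$. On $I_i$ and $I_j$, avoid night shifts wherever $u\vee v$
permits. Each window of $w'$ then has no more night shifts than the same window
of $w$ or of $v$.
\end{example}

Flexibility does not make exact propagation tractable. The binary words with
either no ones or exactly three ones form a language of depth $0$, and yet it
encodes Exact Cover by 3-Sets.

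\section{Some tight cases}\label{sec:tight}

The exponents in Theorem~\ref{thm:round} are best possible. In particular, no
single $\epsilon$ works for all flexible automata in Corollary~\ref{cor:dich}.

\begin{theorem}\label{thm:tight}
For every $h\geq1$ there are a regular language $L_h$ of depth at most $h$ and a
constant $c_h>0$ with the following properties. Call an instance \emph{bad} if
it has a fractional solution but every filling has violation at least
$c_h(R/\log R)^{\alpha_h}$.
\begin{enumerate}
\item There are bad instances with $C=O(R)$ for infinitely many $R$.
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time
algorithm distinguishes bad instances from instances with a solution, even when
$C=O(R)$.
\end{enumerate}
\end{theorem}
\myproof
The alphabet is $\{\circ\}\cup\{i^+,i^-\mid0\leq i\leq h\}$. A word of even
length is read as a sequence of \emph{cells} of two letters. The cell
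$\circ\circ$ is a \emph{blank}. A cell $i^ai^b$ is an \emph{item} with level
$i$, \emph{lock} $a$ and \emph{sign} $b$. Every other cell is a \emph{break}.
The \emph{parent} of an item is the nearest earlier item of at least the same
level, provided that no break lies between them. The language $L_h$ consists of
the words of even length that obey two rules.
\begin{itemize}
\item If an item of level $0$ has a parent, then the parent has positive level
and the same sign.
\item If an item of positive level has lock $-$, then it has sign $-$, and so
does its parent if there is one.
\end{itemize}
An automaton need only remember, for each level, the level and sign of the item
that would be the parent. So $L_h$ is regular.

\smallskip\noindent\emph{The depth.}
Let $u,v\in L_h$ have equal length. A cell has \emph{rank} $0$ if it is blank in
both words, and rank $i$ if it is an item of level $i$ in both. Any other cell
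is \emph{special} and has rank $h$. On a special cell, $u\vee v$ allows a break:
either $u$ or $v$ has one, or we can take the first letter from $u$ and the
second from $v$.

An \emph{$i$-segment} is a maximal run of cells of rank at most $i$. The whole
word is the $h$-segment. A $0$-segment contains at most one item, so binary
nodes split it into $O(1)$ leaves. For $i\geq1$, we make each $i$-segment an
exchange node with $\theta=0$, by cutting it just before each cell of rank $i$.
A child consists of at most one such cell and at most one $(i-1)$-segment, which
we separate by binary nodes.

To check the exchange property, let $j$ and $j'$ be the first cells of the first
and last child in $J$. Both have rank $i$. Let $w'$ equal $v$ strictly between
$j$ and $j'$, and $w$ outside $[j,j']$. If $j$ or $j'$ is special, put a break
there. Otherwise give it lock $+$ if $u$ or $v$ has lock $+$ there, and lock $-$
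if not. Use the sign of $v$ at $j$, and the sign of $u$ at $j'$.

In $w'$, each item in $(j,j']$ either has no parent, or has the same parent,
with the same sign, as in $v$. Each other item either has no parent, or has the
same parent, with the same sign, as in $w$. For items of level greater than $i$,
this is because $i<h$, so that $[j,j']$ contains no breaks and no items of level
greater than $i$. If $j$ or $j'$ has lock $-$, then that cell is the same in
$w$, $v$ and $w'$. So both rules hold in $w'$, and $L_h$ has depth at most $h$.

\smallskip\noindent\emph{The construction.}
Reduction from (3,2-2) Set Splitting. We are given \emph{clauses}, which are
$4$-element subsets of $[n]$, such that each element lies in between one and
three clauses. A vector $\eps\in\{\pm1\}^n$ \emph{splits} a clause $S$ if
$\eps(S)=0$. For some $\gamma>0$, it is NP-hard to distinguish the case where
some $\eps$ splits all clauses from the case where every $\eps$ leaves at least
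a $\gamma$ fraction unsplit (\cite[Lemma 3.2]{SZ}, building on \cite{Gur}). The
idea of amplifying this gap by linear combinations of clauses is from
\cite{CNN}.

Define $T_i$ and $M_i$ from $t$ as in (\ref{eq:param}). Put $M=M_h$,
$\rho=t\lceil\log_2t\rceil$ and $m=M\rho$. Take the least $t\geq2$ with
$m\geq c_0n$, for a constant $c_0$ chosen below. Then $m=\Theta(n)$, and
$K=\lceil n/\rho\rceil$ is $\Theta(M)$. Each clause meets at most eight others.
So we can divide the clauses into nine \emph{classes}, each consisting of
pairwise disjoint clauses. Divide each class into $\rho$ \emph{bundles},
possibly empty, of at most $K$ clauses.

There are $R=2n$ rows. The cells are laid out as $W_h$, where
\[
W_i=(G_i\,W_{i-1})^{T_i}\qquad(1\leq i\leq h).
\]
A \emph{gate} $G_i$ is one cell in which every row has an item of level $i$. A
\emph{zone} $W_0$ has $2\rho$ cells. The $M$ zones use the nine classes
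cyclically. In a zone, each bundle of its class gets two cells, which we call a
\emph{test}. So there are $m$ tests, and $C=O(R)$.

For each test $\phi$ and each clause $S$ in its bundle, choose
$a_{\phi,S}\in\{\pm1\}$ uniformly and independently. The rows in $S$ have an
item of level $0$ in the first cell of $\phi$ if $a_{\phi,S}=1$, and in the
second cell otherwise. All other entries in zones are blank. The domains leave
all locks and signs free. In each column, the bounds require that exactly half
of the rows with an item there have $+$, and half have $-$.

In each row, the word with only $+$ and the word with only $-$ are both in
$L_h$. Their averages form a fractional solution.

$(\Rightarrow)$ Suppose that $\eps$ splits all clauses. Put
$\eps_{n+r}=-\eps_r$, and use $\eps_r$ for all locks and signs in row $r$. This
is a solution.

$(\Leftarrow)$ Suppose that every $\eps$ leaves at least a $\gamma$ fraction of
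the clauses unsplit. For $x\in\mathbb R^R$, let
$Y_\phi(x)=\sum_Sa_{\phi,S}\,x(S)$, where $S$ ranges over the bundle of $\phi$.
We first show that, for some $c_1>0$ and with probability $1-o(1)$,
\begin{equation}\label{eq:large}
\sum_\phi|Y_\phi(\eps)|\geq c_1m\sqrt K\qquad
\text{for all }\eps\in\{\pm1\}^R .
\end{equation}
Fix $\eps$. In this paragraph the constants depend only on $\gamma$. There are
$\Omega(\rho K)$ unsplit clauses, in $9\rho$ bundles of size at most $K$. So
$\Omega(\rho)$ bundles contain $\Omega(K)$ of them each, and $\Omega(m)$ of the
independent variables $Y_\phi(\eps)$ have variance $\Omega(K)$. By the
Paley--Zygmund inequality, a sum with independent uniform signs is at least half
its standard deviation in absolute value with probability at least $3/16$. By
Chernoff's bound, the inequality in (\ref{eq:large}) fails with probability
$e^{-\Omega(m)}$. For large $c_0$, this allows a union bound over all $\eps$.

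Let $k=\lfloor c_1\sqrt K/(h+5)\rfloor$. Then
$k=\Theta(t^{2^h-1})=\Theta((R/\log R)^{\alpha_h})$. Suppose that some filling
has violation at most $k$.

Each gate but the first has a parent, which is the same gate in all rows. At
least $n-k$ rows have lock $-$ at the gate, and so have sign $-$ at both the
gate and its parent. At most $n+k$ rows have sign $-$ at each of the two. Hence
\begin{equation}\label{eq:gate}
\text{the signs of a gate and its parent differ in at most $4k$ rows.}
\end{equation}

For $1\leq i\leq h$, let $x^i_\phi\in\{\pm1\}^R$ be the signs at the last gate
of level $i$ before the test $\phi$. Let $x^{h+1}_\phi=\eps$ be the signs at the
very first gate, and put $\xi^i_\phi=x^i_\phi-x^{i+1}_\phi$. The items of $\phi$
carry the signs $x_\phi^1$, so the column bounds give
$|Y_\phi(x^1_\phi)|\leq4k$. Therefore
\begin{equation}\label{eq:triangle}
\sum_\phi|Y_\phi(\eps)|\leq4km+\sum_{i=1}^h\sum_\phi|Y_\phi(\xi^i_\phi)| .
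\end{equation}

The vector $\xi^i_\phi$ is the sum of the differences between gate and parent,
taken over the gates of level $i$ that precede $\phi$ in its copy of $W_i$ and
have a parent. It is the same for all tests in a zone, and it has at most
$4kT_i$ nonzero entries. There are $M/M_{i-1}$ gates of level $i$. So
(\ref{eq:gate}) permits at most $(2R+1)^{4kM/M_{i-1}}$ families
$(\xi^i_\phi)_\phi$. This set of families does not depend on the random signs
$a_{\phi,S}$.

Fix such a family and a vector $b\in\{\pm1\}^m$. The clauses used in one zone
are disjoint. So $\sum_\phi b_\phi Y_\phi(\xi^i_\phi)$ is a sum of at most
$4kT_iM$ independent centred terms, each of absolute value at most $8$. By
Hoeffding's inequality, it exceeds $km$ with probability at most $e^{-Z_i}$,
where
\[
Z_i=\frac{k^2m^2}{512\,kT_iM}=\frac{\lceil\log_2t\rceil^2\,kM}{512\,M_{i-1}} .
\]
Here we used $T_i=t^2M_{i-1}$. Since $\log R=O(\log t)$, the number of families
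is $e^{o(Z_i)}$. Since $tM_{i-1}\leq t^{2^h-1}=O(k)$, we also have
$m=o(Z_i)$. We can therefore take a union bound over the families and the
vectors $b$. With probability $1-o(1)$, we get
$\sum_\phi|Y_\phi(\xi^i_\phi)|\leq km$ for all $i$ and all permitted families.

Now (\ref{eq:large}) and (\ref{eq:triangle}) give $c_1\sqrt K\leq(h+4)k$, which
contradicts the choice of $k$. So the instance is bad with probability $1-o(1)$.
This proves item 2. For item 1, apply the construction to many disjoint copies
of a fixed clause system that cannot be split, decreasing $\gamma$ if necessary.
\myqed

\section{Conclusions}

For every fixed automaton, we have decided whether double counting is sufficient
up to a violation polynomially below $\sqrt R$. When it is, a filling with such
a violation can be found efficiently. When it is not, no polynomial time method
can achieve this on all solvable instances unless $\mathrm P=\mathrm{NP}$. Below
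the square root, there are automata with each of the exponents
$1/3,3/7,7/15,\ldots$, and for them double counting is again optimal up to
logarithmic factors unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We have not
determined the exponent of every flexible automaton. We leave open which other
exponents occur, and whether the exponent can be computed from the automaton.

\end{document}
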